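# Fair Data Summarization with Changing Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set with $m$ demographic groups contains a prescribed number of points from each group and is judged by a clustering cost. Known approximation algorithms treat these quotas as fixed. We ask how much of a good summary must be withdrawn when one quota grows by one. The answer is one point from each of the other groups. This many withdrawals are necessary for any finite approximation factor, and they suffice for a constant factor. For $k$-center we obtain the factor 3, which is optimal unless P = NP even for fixed quotas, in time linear in the size of the data set. For $k$-medoid and every other $\ell_p$ cost we obtain the factor 30. If withdrawals are forbidden, the summary has to exceed its quotas, and we determine exactly by how much. Multiplying the quotas by $(m+1)2^{m-2}$ permits a constant approximation factor, and no smaller multiplier permits a finite one.

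## 1 Introduction

A search engine that finds thousands of matching images can display only a few. These should resemble the whole collection, and they should not leave out a demographic group. Kleindessner, Awasthi and Morgenstern (2019) modeled this task as *fair $k$-center clustering*: choose $q_i$ points from the $i$-th of $m$ groups so that every data point is close to a chosen point. For a given vector $q$ of quotas, the problem is now well understood. A 3-approximation can be found in linear time (Jones et al., 2020), and any better factor is NP-hard (Thejaswi, 2026).

Quotas, however, get revised. A user asks for more images, or an editor decides that one group deserves another slot. One would like the images already on display to stay there. Without groups this is easy, since the greedy algorithm of Gonzalez (1985) orders the data so that every prefix is a 2-approximation. Kleindessner et al. consider a baseline with the same convenience, called Heuristic A, which runs the greedy algorithm within each group. It does well in their experiments, but its approximation factor is unbounded. Their main algorithm has a bounded factor, but it moves centers between groups, and nothing is promised about how its outputs for neighboring quotas are related.

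This paper asks whether the two virtues can be combined. We want one summary for every quota vector, each nearly optimal for its own quotas, such that raising a quota evicts as few points as possible. We obtain the following answers.

* **With exact quotas, the right number of evictions is $m-1$.** Raising the quota of a group need never evict a member of that group, and need evict at most one member of each other group. We achieve this with factor 3 and linear running time for $k$-center (Theorem 1), and with factor 30 for all $\ell_p$ costs, including $k$-medoid (Theorem 2). Fewer evictions are incompatible with any finite factor, even on the real line (Lemma 2).
* **Without evictions, the right multiplier for the quotas is $(m+1)2^{m-2}$.** One can rank each group once and for all so that, for every $q$, the top $(m+1)2^{m-2}q_i$ points of the groups form a constant-factor approximation. No smaller multiplier works for any finite factor (Theorem 3). For two, three and four groups the multipliers are 3, 8 and 20.

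None of the approximation factors depends on $m$. To our knowledge, neither question has been studied before for $m\ge2$.

**Outline of the paper.** Section 2 contains the definitions. Sections 3 and 4 present the constructions and state the results, whose complete proofs are in Appendix A. Section 5 covers related work and Section 6 lists open problems.

**Notation.** We write $[l]=\{1,\dots,l\}$ and let $e_i$ be the $i$-th unit vector. For $q\in\mathbb N_0^m$ and $T\subseteq[m]$ we put $q(T)=\sum_{i\in T}q_i$.

## 2 Definition of Stable and Monotone Rules

An instance consists of a metric space $(S,d)$ with $n\ge2$ points, a partition of $S$ into nonempty groups $S_1,\dots,S_m$, and a possibly empty set $C_0\subseteq S$ of centers that are given for free. We fix an order on $S$ and use it to break ties. Let $\pi_i(s)$ be the point of $S_i$ closest to $s$. Let $B(D,r)=\{s\in S:d(s,D)\le r\}$, where $d(s,\emptyset)=\infty$.

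For $C\subseteq S$ and $1\le p<\infty$, define
$$
\operatorname{cost}_p(C)=\Big(\sum_{s\in S}d(s,C\cup C_0)^p\Big)^{1/p},\qquad \operatorname{cost}_\infty(C)=\max_{s\in S}d(s,C\cup C_0).
$$
The cases $p=\infty$ and $p=1$ are $k$-center and $k$-medoid (also called $k$-median).

A *quota vector* is a vector $q\in\mathbb N_0^m$ with $q_i\le|S_i|$ for all $i$, and we write $k=q([m])$. A set $C$ is *$q$-fair* if $|C\cap S_i|=q_i$ for all $i$. The least cost of a $q$-fair set is $\operatorname{opt}_p(q)$.

A *rule* assigns a set $C(q)\subseteq S$ to every quota vector. In particular, the summary depends on the current quotas only, and undoing a change restores the old summary. A rule is *$\alpha$-approximate* if
$$
\operatorname{cost}_p(C(q))\le\alpha\cdot\operatorname{opt}_p(q)\qquad\text{for all }q\ne0 .
$$
We study two kinds of rules.

* A rule is **stable** if every $C(q)$ is $q$-fair and, for all quota vectors $q$ and $q+e_i$, the set $C(q)\setminus C(q+e_i)$ contains no point of $S_i$ and at most one point of each other group.
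* A rule is **monotone with multiplier $\beta$** if $|C(q)\cap S_i|\le\beta q_i$ for all $q$ and $i$, and $C(q)\subseteq C(q')$ whenever $q\le q'$ coordinatewise.

For $m=1$, a stable rule is a nested sequence of summaries. For any $m$, a stable rule satisfies $|C(q)\setminus C(q')|\le m\|q-q'\|_1$ for all $q,q'$.

## 3 Stable Approximation Algorithms

Both algorithms in this section replace the clustering problem by a minimum-cost flow problem. The network is independent of the quotas, which enter only as supplies. Stability then comes from a standard property of flows.

A *network* is a finite acyclic digraph with capacities in $\mathbb N_0\cup\{\infty\}$, real arc costs, and a fixed order on the arcs. For an integer vector $b$ indexed by the nodes, a *$b$-flow* is a nonnegative integer flow that respects the capacities and has net outflow $b(v)$ at every node $v$. The *optimal* $b$-flow is the lexicographically smallest among the $b$-flows of minimum cost.

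**Lemma 1.** *Let $b'$ arise from $b$ by adding one at a node $u$ and subtracting one at another node $v$. If $f$ and $f'$ are the optimal $b$-flow and the optimal $b'$-flow, then $f'-f$ is a unit flow along a simple path from $u$ to $v$, which may traverse arcs in either direction.*

### 3.1 Stable $k$-Center

Let $g_1,\dots,g_n$ be the greedy order of Gonzalez (1985). That is, $g_j$ is a not yet chosen point farthest from $C_0\cup\{g_1,\dots,g_{j-1}\}$. Call this distance $\delta_j$ and put $\delta_{n+1}=0$. Then $\delta_1\ge\delta_2\ge\cdots$.

Jones et al. (2020) obtain a 3-approximation by matching a prefix of this order to the groups. The length of their prefix is found by a search that depends on the quotas. We avoid the search by always assigning the first $k$ points, at the truncated distances
$$
a(i,j)=\min\{d(g_j,S_i),\ \delta_j/2\}.
$$
The truncation expresses that, for a target radius $r$, the point $g_j$ needs a nearby center only if $\delta_j>2r$. Sort the pairs $(i,j)\in[m]\times[n]$ increasingly by the key $(a(i,j),j,i)$, and give the pair in position $t$ the weight $w(i,j)=2^t$.

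Several greedy points may have the same closest point in $S_i$, so we also need a consistent way to fill up a quota. For $J\subseteq[n]$ with $|J|\le|S_i|$, let $F_i(J)$ consist of the set $N=\{\pi_i(g_j):j\in J\}$ together with the first $|J|-|N|$ points of $S_i\setminus N$.

> **Algorithm 1** (stable rule for $p=\infty$)
>
> **Input:** an instance and a quota vector $q$
>
> 1. Compute $g_j$, $\delta_j$ and $\pi_i(g_j)$ for $j\in[k]$ and $i\in[m]$.
> 2. Among all $\sigma:[k]\to[m]$ with $|\sigma^{-1}(i)|=q_i$ for all $i$, find the one that minimizes $\sum_j w(\sigma(j),j)$.
> 3. Return $C(q)=\bigcup_iF_i(\sigma^{-1}(i))$.

**Theorem 1.** *Algorithm 1 defines a stable 3-approximate rule for $p=\infty$. If a distance query takes constant time, $C(q)$ can be computed in time $O((k+|C_0|)n+km^4)$.*

The weights make $\sigma$ minimize the largest truncated distance, which yields the factor 3. When a quota grows, $\sigma$ changes along one simple path, and such a path visits each group at most once. The exponentially large weights never have to be written down.

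Unless P = NP, no polynomial-time algorithm has a factor below 3, even for one fixed quota vector (Thejaswi, 2026). The number of evictions cannot be reduced either, regardless of running time.

**Lemma 2.** *Let $m\ge2$, $p\in[1,\infty]$ and $\alpha\ge1$. There are an instance on the real line and a quota vector $q$ with the following property. If $C$ is $q$-fair, $C'$ is $(q+e_m)$-fair, and both are within a factor $\alpha$ of their optima, then $C\setminus C'$ contains a point from each of $S_1,\dots,S_{m-1}$.*

### 3.2 Stable Clustering with an Arbitrary $\ell_p$ Cost

Now let $1\le p<\infty$. Here the cost is not governed by one radius, so we count uncovered points at all scales. Let $d_{\min}$ be the smallest positive distance. Put $r_0=0$ and $r_\ell=2^{\ell-1}d_{\min}$ for $\ell\ge1$. Let $L$ be the least index for which $r_L$ is at least the diameter of $S$, and put $\lambda_\ell=r_{\ell+1}^p-r_\ell^p$.

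For a sequence $\mathcal A=(A_0,\dots,A_{L-1})$ of subsets of $S$ and for $\kappa\ge1$, define
$$
U^{\mathcal A}_\kappa(C)=\sum_{\ell=0}^{L-1}\lambda_\ell\,\big|A_\ell\setminus B(C\cup C_0,\kappa r_\ell)\big| .
$$
We omit the superscript if $A_\ell=S$ for all $\ell$. Other sequences will be needed in Section 4.

Suppose $C\cup C_0\neq\emptyset$. A point at distance $t$ from this set contributes $r_h^p$ to $U_\kappa(C)$, where $h$ is the least index with $t\le\kappa r_h$. If $\kappa=1$, then $r_h\le2t$, because $t=0$ or $t\ge d_{\min}$. Hence
$$
\operatorname{cost}_p(C)^p\le\kappa^p\,U_\kappa(C)\qquad\text{and}\qquad U_1(C)\le2^p\operatorname{cost}_p(C)^p. \tag{1}
$$

At a single scale, covering can be turned into matching. We use the greedy procedure of Charikar et al. (2001).

> **Algorithm 2** (partition of a set into cells)
>
> **Input:** $A\subseteq S$ and $r\ge0$
>
> 1. Set $X_1=A$.
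> 2. For $j=1,2,\dots$, as long as $X_j\ne\emptyset$: choose $y_j\in S$ maximizing $|B(y_j,r)\cap X_j|$, and set $E_j=B(y_j,3r)\cap X_j$ and $X_{j+1}=X_j\setminus E_j$.
> 3. Return the *cells* $E_j$ and their *anchors* $y_j$.

The next lemma is essentially the charging argument of Chen et al. (2016) for matroid center with outliers. We include a short proof.

**Lemma 3.** *For every $D\subseteq S$, some of the cells can be matched to distinct points of $D$ so that each matched point is within distance $4r$ of the anchor of its cell, and the matched cells contain at least $|A\cap B(D,r)|$ points in total.*

The difficulty is that the same centers have to serve in the matchings of all $L$ scales. We let each center be one unit of flow that passes through the scales in increasing order and collects a reward for at most one cell per scale. A unit that enters a cell forgets where it came from, so it may leave at a different point. This makes the problem a flow problem, at the price that centers drift. Since the radii grow geometrically, the drift accumulated before scale $\ell$ is only $O(r_\ell)$.

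> **Algorithm 3** (stable rule for $p<\infty$)
>
> **Input:** an instance, a sequence $\mathcal A$ and a quota vector $q$
>
> 1. Create a node $i$ for each group, nodes $(s,\ell)$ for $s\in S$ and $0\le\ell\le L$, and a sink. Unless specified otherwise, arcs have cost 0 and infinite capacity.
> 2. For each $i$ and $s\in S_i$, add an arc $i\to(s,0)$ of capacity 1 and a path $(s,0)\to(s,1)\to\dots\to(s,L)\to\text{sink}$.
> 3. For each $\ell<L$, run Algorithm 2 on $A_\ell$ with radius $r_\ell$. For each cell $E$ with anchor $y$, add two new nodes and an arc $E^{\rm in}\to E^{\rm out}$ of capacity 1 and cost $-\lambda_\ell|E|$. Add arcs $(s,\ell)\to E^{\rm in}$ and $E^{\rm out}\to(s,\ell+1)$ for all $s\in B(y,4r_\ell)$.
> 4. Compute the optimal flow with supply $q_i$ at node $i$, supply 1 at $(s,0)$ for each $s\in C_0$, and demand $k+|C_0|$ at the sink.
> 5. Return the set $C(q)$ of points $s$ whose arc $i\to(s,0)$ carries flow.

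**Lemma 4.** *For every $\mathcal A$, Algorithm 3 defines a stable rule, and*
$$
U^{\mathcal A}_{15}(C(q))\le U^{\mathcal A}_1(C)\qquad\text{for every quota vector $q$ and every $q$-fair set $C$.}
$$
*The number of arithmetic operations is polynomial in $n$ and $L$.*

Together with (1), this gives our second main result.

**Theorem 2.** *For every $1\le p<\infty$, Algorithm 3 with $A_0=\dots=A_{L-1}=S$ defines a stable 30-approximate rule.*

## 4 Summaries without Evictions

By Lemma 2, a rule with a finite approximation factor cannot both meet the quotas exactly and avoid evictions. We now determine how far it must exceed the quotas. For any fixed $i\in[m]$, let
$$
\beta_m=\sum_{T\subseteq[m]:\ i\in T}|T|=2^{m-1}+(m-1)2^{m-2}=(m+1)2^{m-2}.
$$

**Theorem 3.** *Let $m\ge1$ and $p\in[1,\infty]$.*

1. *Every instance has a monotone rule with multiplier $\beta_m$ that is 5-approximate if $p=\infty$, and 62-approximate if $p<\infty$.*
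2. *For every $\beta<\beta_m$ and every $\alpha\ge1$, there is an instance on the real line that has no $\alpha$-approximate monotone rule with multiplier $\beta$.*

The construction sorts points by the groups that could represent them. The *type* of $s$ at radius $r$ is the nonempty set
$$
\tau_r(s)=\{i\in[m]:d(s,S_i)\le r\}.
$$
A $q$-fair set has only $q(T)$ centers that can cover points of type $T$ within radius $r$. For each nonempty $T\subseteq[m]$ we build nested sets $P_T(0)\subseteq P_T(1)\subseteq\cdots$ with $|P_T(j)|\le j$, which are responsible for the points of type $T$ and are subject to no group constraint. The rule is
$$
C(q)=\bigcup_{i\in[m]}\ \bigcup_{T\ni i}\ \pi_i\big(P_T(|T|\,q_i)\big). \tag{2}
$$
The group in $T$ with the largest quota has $|T|q_i\ge q(T)$, so it can supply a stand-in for every point of $P_T(q(T))$.

In (2), the set $C(q)\cap S_i$ depends on $q_i$ alone. Rank the points of $S_i$ by the value of $q_i$ at which they first appear, with those that never appear at the end. The first $\beta_mq_i$ points of this ranking then contain $C(q)\cap S_i$. So, as in Heuristic A, a query is answered by reading off a prefix of one fixed list per group. As long as no list is exhausted, the groups appear in exactly the requested proportions.

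Reserving separate capacity for every type may look wasteful. The second part of Theorem 3 shows that none of it can be saved. Its proof puts the types at widely separated scales, so that suitable quotas can test each of them in isolation.

## 5 Related Work

**Fair summaries with fixed quotas.** Fair $k$-center is a special case of matroid center, for which Chen et al. (2016) gave a 3-approximation. Kleindessner et al. (2019) achieved linear running time with factor $3\cdot2^{m-1}-1$, and Jones et al. (2020) achieved factor 3 in time $O(kn)$. Thejaswi (2026), building on Chuzhoy et al. (2005), showed that 3 is optimal. The problem has also been studied in streaming and distributed models (Chiplunkar et al., 2020) and with ranges in place of exact quotas (Nguyen et al., 2022).

Algorithm 1 takes from Jones et al. the idea of matching greedy points to groups within half their insertion distance. Its weights encode a lexicographic bottleneck objective (Burkard and Rendl, 1991). What we add is the truncated assignment problem, which ties the solutions for all quota vectors together without loss in the factor.

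Constant factors for fair $k$-medoid are due to Hajiaghayi et al. (2010) for two groups and to Krishnaswamy et al. (2011) for matroid constraints. Krishnaswamy et al. (2018) obtained $7.081+\varepsilon$. This is smaller than our factor 30, but it concerns a single quota vector.

**Incremental clustering.** The case $m=1$ of our question is classical. For $k$-center, the greedy order has factor 2, and Kozma (2026) showed that no nested sequence does better in general. For $k$-median, Mettu and Plaxton (2003) found nested solutions with a factor of about 30, and Chrobak and Hurand (2011) proved that a factor of about 7.66 is attainable. Chrobak et al. (2008) also studied nested solutions that exceed the size bound. We do not improve the constants for one group. Our results show what replaces nestedness when there are several groups, where it fails by Lemma 2. The failure resembles the Alabama paradox of apportionment (Balinski and Young, 1982).

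**Recourse and sensitivity.** Consistent clustering bounds the number of center changes while the data change (Lattanzi and Vassilvitskii, 2017; see Fan, 2026, for a recent result). In our setting the data stay fixed and the constraint changes. Lemma 1 belongs to the classical sensitivity theory of network flows (see Granot and Veinott, 1985). The single-scale ingredient of Algorithm 3 comes from Charikar et al. (2001) and Chen et al. (2016). Our step is to chain the scales into one network that does not depend on the quotas.

## 6 Discussion

We determined what it costs to let the quotas of a fair summary vary. With exact quotas, the cost is $m-1$ evictions per added slot. Without evictions, it is a multiplier of $(m+1)2^{m-2}$. Both values are optimal for every $\ell_p$ cost. These are worst-case statements, and we have not evaluated the rules experimentally.

We do not claim that the factors 30, 5 and 62 are optimal. For stable $k$-center rules with unlimited computation, the best factor lies between 2 and 3. It would also be useful to have a stable $k$-medoid rule with linear running time, and to know how many evictions are needed when the multiplier lies strictly between 1 and $\beta_m$.

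## Appendix A: Proofs

### Proof of Lemma 1

Reverse every arc on which $f'-f$ is negative. In the resulting digraph, $|f'-f|$ is a nonnegative integer flow of value one from $u$ to $v$, so its support contains a simple directed path from $u$ to $v$. Let $P$ be the signed incidence vector of this path in the original network, and put $Z=f'-f-P$.

The vector $Z$ has net outflow zero at every node. On every arc, both $f+Z$ and $f'-Z$ lie between $f$ and $f'$. Thus $f+Z$ is a $b$-flow and $f'-Z$ is a $b'$-flow.

Suppose $Z\ne0$, and let $c(Z)$ be its cost. Optimality of $f$ implies that the vector $(c(Z),Z)$ is lexicographically positive. Optimality of $f'$ implies the same for $(-c(Z),-Z)$. This is impossible, so $f'-f=P$. $\square$

### Proof of Theorem 1

Since $F_i(J)\subseteq S_i$ and $|F_i(J)|=|J|$, the set $C(q)$ is $q$-fair.

**1. Approximation factor.** Let $q\ne0$, let $C^*$ be an optimal $q$-fair set, and let $r=\operatorname{opt}_\infty(q)$. Let $h$ be the number of indices $j$ with $\delta_j>2r$. The points $g_1,\dots,g_h$ are at distance more than $2r$ from each other and from $C_0$. So each has a point of $C^*$ within distance $r$, and these $h$ points of $C^*$ are distinct. In particular, $h\le k$.

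Assign each $j\le h$ to the group of its point of $C^*$, and assign $h+1,\dots,k$ so as to fill the remaining quotas. All pairs used have $a(i,j)\le r$, because $d(g_j,S_i)\le r$ for $j\le h$ and $\delta_j/2\le r$ for $j>h$.

Each weight exceeds the sum of all smaller weights. Hence the assignment $\sigma$ of Algorithm 1 also satisfies $a(\sigma(j),j)\le r$ for all $j\in[k]$. For $j\le h$ we have $\delta_j/2>r$, and therefore $d(g_j,S_{\sigma(j)})\le r$. Since $\pi_{\sigma(j)}(g_j)\in C(q)$, this gives $d(g_j,C(q))\le r$.

Every point of $S$ is within distance $\delta_{h+1}\le2r$ of $C_0\cup\{g_1,\dots,g_h\}$. It is therefore within distance $3r$ of $C_0\cup C(q)$.

**2. Stability.** We first show that
$$
F_i(J)\subseteq F_i(J\cup\{j\})\qquad\text{if }j\notin J\text{ and }|J|<|S_i|. \tag{3}
$$
Let $N=\{\pi_i(g_{j'}):j'\in J\}$, $t=|J|-|N|$ and $y=\pi_i(g_j)$. If $y\in N$, the new set consists of $N$ and the first $t+1$ points of $S_i\setminus N$. If $y\notin N$, it consists of $N$, $y$ and the first $t$ points of $S_i\setminus(N\cup\{y\})$. In both cases it contains $N$ and the first $t$ points of $S_i\setminus N$. This proves (3).

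Consider the bipartite network with an arc of capacity 1 and cost $w(i,j)$ from each group $i\in[m]$ to each index $j\in[n]$. Put supply $q_i$ at group $i$ and demand 1 at each index $j\le k$. The flows are exactly the assignments in Line 2. They have distinct costs, so $\sigma$ is the optimal flow.

Passing to $q+e_i$ adds a unit of supply at group $i$ and a unit of demand at index $k+1$. By Lemma 1, the flow changes along a simple path from $i$ to $k+1$. So group $i$ gains one index and loses none, and by (3) it loses no point. Any other group $i'$ either keeps its index set $J$ or exchanges exactly one index, obtaining a set $J'$. In the second case, (3) shows that $F_{i'}(J)$ and $F_{i'}(J')$ both contain $F_{i'}(J\cap J')$, which has $q_{i'}-1$ points. Hence the rule is stable.

**3. Running time.** Line 1 takes time $O((k+|C_0|)n)$, because one scan of $S$ finds $\pi_i(g_j)$ for all $i$. Line 3 takes time $O(n)$.

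For Line 2 we move from the zero vector to $q$ in $k$ unit steps. Suppose that step $t$ raises the quota of group $i$, and let $\sigma$ be the current assignment. By Lemma 1, we need the cheapest simple augmenting path from group $i$ to index $t$. Form a digraph on the groups and one terminal node, with the following arcs:

* an arc from each group $u$ to the terminal, of length $w(u,t)$;
* for groups $u\ne v$ with $\sigma^{-1}(v)\neq\emptyset$, an arc $u\to v$ of length $\min_{j\in\sigma^{-1}(v)}\big(w(u,j)-w(v,j)\big)$.

The desired path corresponds to a shortest path from $i$ to the terminal. All cycles have positive length, since $\sigma$ is the unique cheapest assignment. The Bellman–Ford algorithm therefore finds this path with $O(m^3)$ extensions and comparisons of simple paths.

The length of a simple path is a signed sum of $O(m)$ distinct weights. We store it as a list of pairs, sorted by their keys. A pair has sign $-$ if $\sigma$ uses it and sign $+$ otherwise. So in the difference of two lengths, common pairs cancel and all other pairs have coefficient $\pm1$. The largest remaining pair determines the sign of the difference. Thus an extension or comparison takes time $O(m)$, and the search takes time $O(m^4)$.

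We maintain the minima that define the arc lengths in one balanced search tree per pair $(u,v)$. A step assigns or reassigns at most $m$ indices, so updating the trees takes time $O(m^2\log n)=O(m^4+n)$. Summing over the $k$ steps gives the claimed bound. $\square$

### Proof of Lemma 2

Let $n=2m$, $R>\alpha n+1$ and $C_0=\emptyset$. Put the points $0$ and $R$ into $S_1$. For $j\in[m-1]$, put $u_j=jR^2$ into $S_j$ and $v_j=jR^2+1$ into $S_{j+1}$. The $m$ pairs $\{0,R\},\{u_1,v_1\},\dots,\{u_{m-1},v_{m-1}\}$ are at distance at least $R^2-R$ from each other. Let $q_1=2$, $q_m=0$, and $q_j=1$ for $1<j<m$.

The $q$-fair set $\{0,u_1,\dots,u_{m-1}\}$ has cost at most $nR$. Since $R^2-R>\alpha nR$, the set $C$ meets every pair. As $q_m=0$, it contains $u_{m-1}$. If it contains $u_j$ with $j\ge2$, then the quota of $S_j$ is used up, so it omits $v_{j-1}$ and contains $u_{j-1}$. Hence $C$ contains all $u_j$.

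The $(q+e_m)$-fair set $\{0,R,v_1,\dots,v_{m-1}\}$ has cost at most $n$. Since $R>\alpha n$, the set $C'$ contains both $0$ and $R$ and meets every other pair. The quota of $S_1$ is used up, so $u_1\notin C'$. If $u_j\notin C'$ with $j\le m-2$, then $v_j\in C'$ uses up the quota of $S_{j+1}$, so $u_{j+1}\notin C'$. Hence $C'$ contains no $u_j$. $\square$

### Proof of Lemma 3

We process the cells in order. Let $D_j$ be the set of points of $D$ that are unmatched when we reach $E_j$, and put $\Phi_j=|B(D_j,r)\cap X_j|$. Then $\Phi_1=|A\cap B(D,r)|$, and the value is 0 after the last cell. It suffices to ensure that $\Phi_j-\Phi_{j+1}$ is zero for unmatched cells and at most $|E_j|$ for matched cells.

If $d(y_j,D_j)>4r$, leave $E_j$ unmatched. Then $B(D_j,r)$ is disjoint from $E_j$, and $\Phi_{j+1}=\Phi_j$.

Otherwise, match $E_j$ to a point $c\in D_j$ closest to $y_j$. Then
$$
\Phi_j-\Phi_{j+1}\le|B(D_j,r)\cap E_j|+|B(c,r)\cap X_{j+1}|.
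$$
There are two cases.

* If $d(c,y_j)\le2r$, then $B(c,r)\subseteq B(y_j,3r)$. So the second term is zero, and the first is at most $|E_j|$.
* If $d(c,y_j)>2r$, then by the choice of $c$, the set $G=B(y_j,r)\cap X_j\subseteq E_j$ is disjoint from $B(D_j,r)$. So the first term is at most $|E_j|-|G|$. By the choice of $y_j$, the second term is at most $|G|$.

In both cases $\Phi_j-\Phi_{j+1}\le|E_j|$. $\square$

### Proof of Lemma 4

**1. Stability.** Node $i$ has supply $q_i$, and its only incident arcs are the unit-capacity arcs $i\to(s,0)$ with $s\in S_i$. So $C(q)$ is $q$-fair.

By Lemma 1, passing to $q+e_i$ changes the optimal flow along a simple path from node $i$ to the sink. This path uses one arc at node $i$, in the forward direction. At any other group node it uses either no arc, or one arc backward and one forward. A point is evicted exactly when its arc is used backward. Hence the rule is stable.

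**2. Every fair set yields a cheap flow.** Let $W=\sum_\ell\lambda_\ell|A_\ell|$, and write $c(f)$ for the cost of a flow $f$. Let $C$ be $q$-fair and put $D=C\cup C_0$. For each $\ell<L$, apply Lemma 3 to $D$ and the cells of scale $\ell$.

Send one unit along the arc $i\to(s,0)$ for each $i$ and $s\in C\cap S_i$. For each $s\in D$, route one unit through $(s,0),(s,1),\dots,(s,L)$ to the sink. If $s$ is matched to a cell $E$ at scale $\ell$, this unit takes the detour
$$
(s,\ell)\to E^{\rm in}\to E^{\rm out}\to(s,\ell+1).
$$
For $s\in C\cap C_0$ there is a second unit at $(s,0)$, which takes no detours. Each cell is used at most once, so we obtain a feasible flow $f_C$. By Lemma 3,
$$
W+c(f_C)\le\sum_\ell\lambda_\ell\big(|A_\ell|-|A_\ell\cap B(D,r_\ell)|\big)=U_1^{\mathcal A}(C). \tag{4}
$$

**3. The optimal flow yields a good set.** Let $f$ be the optimal flow. The network is acyclic, so $f$ decomposes into unit paths from the supplies to the sink. Each path contains a node $(s_0,0)$ with $s_0\in C(q)\cup C_0$, and then nodes $(s_1,1),\dots,(s_L,L)$.

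Either $s_{\ell+1}=s_\ell$, or both points are within distance $4r_\ell$ of one anchor. Thus $d(s_\ell,s_{\ell+1})\le8r_\ell$, and
$$
d(s_0,s_\ell)\le8\sum_{h<\ell}r_h\le8r_\ell .
$$
If the path uses a cell $E$ of scale $\ell$ with anchor $y$, then every $x\in E$ satisfies
$$
d(s_0,x)\le d(s_0,s_\ell)+d(s_\ell,y)+d(y,x)\le(8+4+3)\,r_\ell=15r_\ell .
$$
The cells of scale $\ell$ partition $A_\ell$. So those used by $f$ contain at most $|A_\ell\cap B(C(q)\cup C_0,15r_\ell)|$ points in total, and
$$
U_{15}^{\mathcal A}(C(q))\le W+c(f). \tag{5}
$$
Since $c(f)\le c(f_C)$, inequalities (4) and (5) give the claim.

**4. Running time.** The network has $O(nL)$ nodes and $O(n^2L)$ arcs, and Algorithm 2 runs in polynomial time. The optimal flow is reached from the zero flow by $k+|C_0|$ shortest-path augmentations. Ties are handled by appending to the cost of each arc its indicator vector and comparing lexicographically. $\square$

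### Proof of Theorem 2

The rule is stable by Lemma 4. Let $q\ne0$ and let $C^*$ be an optimal $q$-fair set. By (1) and Lemma 4,
$$
\operatorname{cost}_p(C(q))^p\le15^p\,U_{15}(C(q))\le15^p\,U_1(C^*)\le30^p\operatorname{opt}_p(q)^p. \qquad\square
$$

### Proof of Theorem 3

**1. The multiplier $\beta_m$ suffices.** For any nested sets $P_T(j)$ with $|P_T(j)|\le j$, the rule (2) is monotone and satisfies
$$
|C(q)\cap S_i|\le\sum_{T\ni i}|T|\,q_i=\beta_mq_i .
$$
Moreover, for all $r\ge0$ and $\kappa\ge1$,
$$
\tau_r(s)=T\ \text{ and }\ d\big(s,P_T(q(T))\cup C_0\big)\le\kappa r\quad\Longrightarrow\quad d\big(s,C(q)\cup C_0\big)\le(2\kappa+1)r. \tag{6}
$$
This is clear if $d(s,C_0)\le\kappa r$. Otherwise, take $y\in P_T(q(T))$ with $d(s,y)\le\kappa r$, and let $i\in T$ maximize $q_i$. Then $q(T)\le|T|q_i$, so $\pi_i(y)\in C(q)$. Also $d(y,\pi_i(y))\le d(y,s)+d(s,S_i)\le(\kappa+1)r$. This proves (6).

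We now choose the sets $P_T(j)$, independently of $q$. For the analysis, fix $q\ne0$ and an optimal $q$-fair set $C^*$. Let $C_T^*=C^*\cap\bigcup_{i\in T}S_i$, so that $|C_T^*|=q(T)$. The definition of types gives
$$
\tau_r(s)\subseteq T\quad\Longrightarrow\quad B(s,r)\cap C^*\subseteq C_T^*. \tag{7}
$$

*The case $p=\infty$.* For each $T$ we build a list, which is initially empty. Go through the values $\rho$ taken by the metric, including 0, in decreasing order. In stage $\rho$, as long as some point $s$ with $\tau_\rho(s)=T$ is at distance more than $2\rho$ from $C_0$ and from the list, append such a point. Let $P_T(j)$ consist of the first $j$ entries, or of the whole list if it is shorter.

Let $r=\operatorname{opt}_\infty(q)$, and let $Y$ be the list at the end of stage $r$. Each $y\in Y$ was appended in a stage $\rho\ge r$, so $\tau_r(y)\subseteq\tau_\rho(y)=T$. The points of $Y$ are at distance more than $2r$ from each other and from $C_0$. Hence they have distinct points of $C^*$ within distance $r$, and by (7) these lie in $C_T^*$. It follows that $|Y|\le q(T)$, so $Y\subseteq P_T(q(T))$.

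At the end of stage $r$, every $s$ with $\tau_r(s)=T$ is within distance $2r$ of $Y\cup C_0$. Every point has some type, so (6) with $\kappa=2$ gives $\operatorname{cost}_\infty(C(q))\le5r$.

*The case $p<\infty$.* Let $\mathcal A^T$ be the sequence with $A^T_\ell=\{s:\tau_{r_\ell}(s)=T\}$. Run Algorithm 3 with this sequence, treating all of $S$ as a single group. Let $P_T(j)$ be its output for the quota $j\le n$, and put $P_T(j)=S$ for $j>n$. These sets are nested, because the rule is stable and there is only one group. We have
$$
U_{31}^{\mathcal A^T}(C(q))\le U_{15}^{\mathcal A^T}\big(P_T(q(T))\big)\le U_1^{\mathcal A^T}(C_T^*)=U_1^{\mathcal A^T}(C^*).
$$
The three steps use (6) with $\kappa=15$, Lemma 4, and (7), respectively. For each $\ell$, the sets $A_\ell^T$ partition $S$. Summing over $T$ therefore yields $U_{31}(C(q))\le U_1(C^*)$. Since $C(q)\neq\emptyset$, inequality (1) gives $\operatorname{cost}_p(C(q))\le62\operatorname{opt}_p(q)$.

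**2. No smaller multiplier suffices.** We may assume $\beta>0$. Let $N$ be a large integer.

*The instance.* For each nonempty $T\subseteq[m]$, create *sites* $(T,1),\dots,(T,N|T|)$. List the sets $T$ by nonincreasing size, and list the sites of each $T$ consecutively by increasing second coordinate. If there are $H$ sites in total, place them in this order at the positions $R^H,R^{H-1},\dots,R$.

A site $(T,j)$ at position $z$ consists of one point $z+i/m\in S_i$ for each $i\in T$. In addition there is a *hub*, consisting of the points $i/m\in S_i$ for $i\in[m]$. Let $C_0=\emptyset$. Each group has $M=N\beta_m$ points outside the hub. The number $n=m(M+1)$ does not depend on $R$, and we choose $R>4\alpha n$.

*Entry times.* Suppose that $C$ is an $\alpha$-approximate monotone rule with multiplier $\beta$. For $0\le t\le M+1$, let $D_i(t)$ be the set of points of $S_i$ that are selected when group $i$ has quota $t$ and all other groups have the full quota $M+1$. These sets are nested and satisfy $|D_i(t)|\le\beta t$. By monotonicity,
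$$
C(q)\cap S_i\subseteq D_i(q_i)\qquad\text{for every }q. \tag{8}
$$
We have $D_i(0)=\emptyset$. We also have $D_i(M+1)=S_i$, since the optimum is zero when all quotas are full. For $s\in S_i$, let $t(s)\ge1$ be the least $t$ with $s\in D_i(t)$.

Among the points of $S_i$ outside the hub, the $h$-th smallest value of $t(s)$ is at least $h/\beta$. Therefore
$$
\sum_{s\text{ outside the hub}}t(s)\ \ge\ m\sum_{h=1}^M\frac h\beta\ \ge\ \frac{m\beta_m^2N^2}{2\beta}. \tag{9}
$$

*A constraint for each site.* Consider a site $(T,j)$ at position $z$, with points $s_i\in S_i$ for $i\in T$. We claim that
$$
\sum_{i\in T}t(s_i)\le j+|T|. \tag{10}
$$
Suppose not. Set $q_i=t(s_i)-1$ for $i\in T$, and $q_i=M+1$ for $i\notin T$. Then $q(T)\ge j+1$. By (8), $C(q)$ contains no point of the site. Since $z\ge R>4$,
$$
\operatorname{cost}_p(C(q))\ge z-z/R-1\ge z/2 .
$$

We now build a much cheaper $q$-fair set. Take all points of the groups outside $T$. The hub and the sites $(T,1),\dots,(T,j)$ each contain a point of every group in $T$. As $q(T)\ge j+1$, we can take one point from each of them within the quotas of these groups. Fill the remaining quotas arbitrarily.

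Every site at a position at least $z$ now contains a center. Indeed, it is either one of $(T,1),\dots,(T,j)$, or it belongs to a set $T'\ne T$ with $|T'|\ge|T|$, and such a set contains a group outside $T$. The points of these sites are thus within distance 1 of a center. All other points are within distance $z/R+1\le2z/R$ of a center in the hub. Hence
$$
\alpha\operatorname{opt}_p(q)\le2\alpha nz/R<z/2 .
$$
This contradicts the approximation guarantee and proves (10).

*Counting.* We have $\sum_T|T|^2=\sum_{i}\sum_{T\ni i}|T|=m\beta_m$. Summing (10) over all sites gives
$$
\sum_{s\text{ outside the hub}}t(s)\ \le\ \sum_{T\neq\emptyset}\ \sum_{j=1}^{N|T|}(j+|T|)\ =\ \frac{m\beta_mN^2}{2}+O(N),
$$
where the hidden constant depends only on $m$. Comparing with (9), we get $\beta_m/\beta\le1+O(1/N)$. Since $\beta<\beta_m$, this fails for sufficiently large $N$. $\square$
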